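# Multiperiod Pricing via Martingale Reference Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thiele showed that a seller who fixes all prices in advance, and protects against a budget on the total deviation of demand, is guided by one reference price over the whole horizon. We ask what becomes of this price under multiplicative uncertainty when the seller may react to the demand she observes. We show that it becomes a martingale: the best worst-case revenue of an adaptive policy is the supremum of the expectation of Thiele's objective over martingale reference prices and adapted selling prices. This holds for continuous demand functions and for any number of resources whose capacities limit the nominal demand. For one product with linear demand and no capacity limit, it yields an optimal policy for $T$ periods in $O(T^2)$ operations. We then measure the gain for one product, assuming that demand deviates by at most a fraction $\delta<1$ of its nominal value and that the seller can close any period. Adaptivity multiplies the worst-case revenue by at most $1+\delta+\cdots+\delta^{T-1}$, and this factor is best possible. Part of the gain arises because adaptivity forces the budget to hold at all times. If fixed prices are granted the same running budget, the largest relative gain over all horizons is of order $\ln(1/(1-\delta))$.

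## 1 Introduction

Robust pricing replaces the distribution of demand by a set of scenarios. In the model of Thiele [14], the demand of each period lies in an interval, and a budget limits the total deviation from the forecast. The robust problem then penalizes the distance of every price from a single *reference price*, which does not depend on time. All prices in that model are chosen before any demand is seen. It is natural to ask whether the reference price survives when they are not.

The question is most interesting under multiplicative uncertainty. There the price determines the width of the demand interval, so the objective is not jointly concave and the usual saddle-point argument for static decisions fails. The problem is adjustable in the sense of Ben-Tal et al. [4], and its uncertainty set depends on the decisions, a feature that makes even static problems hard in general (Nohadani and Sharma [13]). Tight bounds on static solutions, such as those of Bertsimas, Goyal and Lu [5], concern two-stage linear problems with a fixed set. In pricing, Adida and Perakis [1] compare open-loop and closed-loop policies numerically. The closest model we know is that of Chen and Chen [6], who bound individual and aggregate demands and solve the problem by dynamic programming. We know of no earlier description of the adaptive reference price, and of no sharp bound on the value of adaptivity in Thiele's model.

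Our main tool comes from repeated games with incomplete information, where concave envelopes encode martingales (Aumann and Maschler [2]) and convex conjugation gives a dual game (De Meyer [8]). Iterated envelopes also arise in robust finance (Miller [12]), and probability measures appear as dual variables for multistage robust problems in Daryalal et al. [7].

Our results are the following.

1. The value of the adaptive problem is given by Thiele's objective, with the reference price replaced by a martingale. For one product with linear demand and no capacity limit, an optimal policy can be computed exactly in $O(T^2)$ operations.

2. Consider one product, with or without a capacity limit. Suppose that relative deviations are at most $\delta<1$ and that any period can be closed. Then adaptivity gains at most the factor $1+\delta+\cdots+\delta^{T-1}$. This is sharp for every $T$ and $\delta$.

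3. Under the same assumptions, an adaptive seller in effect faces a budget that holds at all times. Fixed prices under this running budget have a *nonincreasing* reference price. The largest relative gain over them is of order $\ln(1/(1-\delta))$, compared with $\delta/(1-\delta)$ over a constant reference price.

4. If moreover the nominal optimum is unique, a nonincreasing reference price is optimal to first order as the uncertainty vanishes. A constant one is too when the nominal prices rise over time.

Section 2 derives the martingale formulation, and Section 3 measures the value of feedback. Section 4 treats several products and resources. Section 5 concludes.

## 2 Single-Product Pricing With Feedback

### 2.1 The Static Model

A product is sold in periods $t=0,\ldots,T-1$. The price $p_t$ belongs to a nonempty compact set $P_t\subset[0,p^{\max}]$. The nominal demand $\overline d_t:P_t\to[0,\infty)$ is continuous, and no convexity is assumed. The realized demand is $\overline d_t(p_t)+u_t$, where

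$$|u_t|\le\widehat\delta_t\,\overline d_t(p_t),\qquad 0\le\widehat\delta_t<1. \tag{1}$$

The total shortfall is limited by a budget $\Delta\ge0$:

$$\sum_{t=0}^{T-1}u_t\ge-\Delta. \tag{2}$$

Thiele also bounds this sum from above, and then discards the upper bounds because they do not affect the static problem. We work with (2) and return to the two-sided budget in Section 4.

A *plan* is a price vector with $\sum_t\overline d_t(p_t)\le K$, and we assume that one exists. In [14], $K$ is the inventory plus $\Delta$. We allow any $K\in[0,\infty]$. As in Problem (50) of [14], capacity limits the nominal demand, and stock-outs are not modeled. Let $V_N$ be the largest nominal revenue of a plan, and define

$$\phi_t(p,x)=\overline d_t(p)\big(p-\widehat\delta_t|p-x|\big)=\min_{|u|\le\widehat\delta_t\overline d_t(p)}\big[p\,\overline d_t(p)+(p-x)u\big]. \tag{3}$$

By linear programming duality, as in [14, Theorem 3.1(a)], the best worst-case revenue of a plan is

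$$V_S=\max_{\text{plans }\mathbf p,\ x\ge0}\ \sum_{t=0}^{T-1}\phi_t(p_t,x)-\Delta x. \tag{4}$$

The variable $x$ is the reference price.

### 2.2 Description of the Policies

A *policy* chooses $p_t$ as a function of $u_0,\ldots,u_{t-1}$. It must produce a plan for every sequence of deviations satisfying (1). Its worst-case revenue is the infimum of $\sum_tp_t(\overline d_t(p_t)+u_t)$ over the sequences satisfying (1) and (2). Let $V_A$ be the supremum of this quantity over all policies. Plans are policies and zero deviations are always allowed, so $V_S\le V_A\le V_N$.

The state at time $t$ consists of the remaining capacity $k$ and the remaining budget $y=\Delta+\sum_{j<t}u_j$. Let $P_t(k)$ be the set of prices that can be completed to a plan from this state. Let $J_t(k,y)$ be the value of the remaining problem, with $\inf\emptyset=+\infty$. The seller can choose a separate continuation for each observed deviation. Hence

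$$J_t(k,y)=\sup_{p\in P_t(k)}\ \inf_{|u|\le\widehat\delta_t\overline d_t(p)}\Big[p\big(\overline d_t(p)+u\big)+J_{t+1}\big(k-\overline d_t(p),\,y+u\big)\Big]. \tag{5}$$

Here $J_T(k,y)$ is $0$ for $y\ge0$ and $+\infty$ for $y<0$, and $V_A=J_0(K,\Delta)$.

### 2.3 The Martingale Approach

For a function $f$ on $[0,\infty)$, the concave envelope $\operatorname{cav}f(x)$ is the supremum of $\sum_i\alpha_if(x^i)$ over finite convex combinations $x=\sum_i\alpha_ix^i$. Set $H_T=0$ and

$$H_t(k,\cdot)=\operatorname{cav}\ \sup_{p\in P_t(k)}\Big[\phi_t(p,\cdot)+H_{t+1}\big(k-\overline d_t(p),\cdot\big)\Big]. \tag{6}$$

These functions are finite because each $\phi_t$ is bounded above.

A *pricing system* is an adapted process $(p_t,X_t)$ on a finite probability space with a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_{T-1}$, such that $\mathbf p$ is a plan at every outcome and $X$ is a nonnegative martingale.

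**Theorem 2.1 (Martingale formulation)**

*(a) At every state, $J_t(k,y)=\sup_{x\ge0}\,[H_t(k,x)-xy]$.*

*(b) The value of the adaptive problem is*

$$V_A=\sup_{\text{pricing systems}}\ E\left[\sum_{t=0}^{T-1}\phi_t(p_t,X_t)-\Delta X_0\right]. \tag{7}$$

**Proof:** (a) The claim holds at $t=T$. Assume it at $t+1$, fix $p$, and write $q=\overline d_t(p)$. The inner problem in (5) becomes

$$\inf_{|u|\le\widehat\delta_tq}\ \sup_{x\ge0}\ \big[p(q+u)+H_{t+1}(k-q,x)-x(y+u)\big].$$

By Fan's minimax theorem [9], infimum and supremum can be exchanged for a real function that is convex and lower semicontinuous in $u$ on a compact convex set, and concave in $x$ on a convex set. These conditions hold here. By (3), the inner problem therefore equals

$$\sup_{x\ge0}\ \big[\phi_t(p,x)+H_{t+1}(k-q,x)-xy\big]. \tag{8}$$

Now take the supremum over $p$. A function $f$ and its envelope have the same affine majorants, so replacing $f$ by $\operatorname{cav}f$ does not change $\sup_x[f(x)-xy]$. This proves (a).

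(b) Consider pricing systems for periods $t,\ldots,T-1$ with capacity $k$ and $EX_t=x$. Such a system is specified by two things:

- finitely many atoms of $\mathcal F_t$, with probabilities $\alpha_i$ and values $(p^i,x^i)$, where $p^i\in P_t(k)$ and $\sum_i\alpha_ix^i=x$;
- on each atom, an arbitrary system for the later periods, with capacity $k-\overline d_t(p^i)$ and mean $x^i$.

The supremum of $E\sum_{j\ge t}\phi_j(p_j,X_j)$ over these systems therefore satisfies recursion (6), and so equals $H_t(k,x)$. Apply (a) at $t=0$. □

**Remarks:**

1. The seller does not randomize. The martingale is a dual object, and by (8) she selects her current price and reference price together from the observed state.

2. With additive uncertainty and the convexity assumptions of [14], the analogue of $\phi_t$ is jointly concave, and Jensen's inequality would reduce the martingale to a constant. The factor $\overline d_t(p)$ in front of $|p-x|$ is what allows it to move.

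### 2.4 Example

Let $K=\infty$ and $h_t(x)=\max_{p\in P_t}\phi_t(p,x)$. Then

$$H_t=\operatorname{cav}(h_t+H_{t+1}),\qquad V_A=\sup_XE\left[\sum_th_t(X_t)-\Delta X_0\right]. \tag{9}$$

Suppose further that $\overline d_t(p)=a_t-b_tp$ on $[0,a_t/b_t]$, with $a_t,b_t,\widehat\delta_t>0$. We drop the index $t$. The function $\phi(\cdot,x)$ is the minimum of two concave quadratics, and maximizing it gives the following.

| Range of $x$ | Maximizing price | $h(x)$ |
|---|---|---|
| $x\le\frac{1-\widehat\delta}{2-\widehat\delta}\,\frac ab$ | $\frac a{2b}-\frac{\widehat\delta x}{2(1-\widehat\delta)}$ | $\frac{((1-\widehat\delta)a+\widehat\delta bx)^2}{4(1-\widehat\delta)b}$ |
| in between | $x$ | $x(a-bx)$ |
| $x\ge\frac{1+\widehat\delta}{2+\widehat\delta}\,\frac ab$ | $\min\left\{\frac ab,\ \frac a{2b}+\frac{\widehat\delta x}{2(1+\widehat\delta)}\right\}$ | $\frac{[((1+\widehat\delta)a-\widehat\delta bx)^+]^2}{4(1+\widehat\delta)b}$ |

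Thus $h_t$ is continuously differentiable, piecewise quadratic with three breakpoints, and eventually zero. It is not concave.

**Theorem 2.2 (Linear demand)** *In this setting, $H_t$ is piecewise quadratic with at most $3(T-t)$ breakpoints. All the $H_t$ can be computed with $O(T^2)$ arithmetic operations, comparisons and square roots. The following policy is optimal. If $y\ge0$, choose $x$ to maximize $h_t(x)+H_{t+1}(x)-xy$ and post the corresponding price. If $y<0$, post $a_t/b_t$.*

**Proof:** Let $f$ be continuously differentiable, piecewise quadratic and eventually constant. We show that $\operatorname{cav}f$ has the same properties, with no more breakpoints than $f$.

The set where $\operatorname{cav}f>f$ is a union of disjoint open intervals, on each of which $\operatorname{cav}f$ is affine. Let $I$ be one of them. At a positive finite endpoint of $I$, the affine piece is tangent to $f$. Since $f$ lies strictly below it in $I$, the adjacent piece of $f$ in $I$ is strictly concave. But $I$ also meets a piece that is not strictly concave: if $I$ is bounded, $f$ cannot be concave on $I$, and otherwise $f$ is eventually constant. Hence $I$ contains at least as many breakpoints of $f$ as it has positive finite endpoints. The envelope removes the former and adds at most the latter, and tangency preserves differentiability.

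Each step of (9) thus adds at most three breakpoints. The envelope of a univariate piecewise quadratic function can be computed in time linear in its number of pieces (Gardiner and Lucet [11]), which gives the operation count. The policy attains the supremum in (5) at every state, by (8). □

## 3 The Value of Feedback

### 3.1 Preliminary Results

The following assumption is in force throughout Section 3. Its first part is the null price of Gallego and van Ryzin [10].

**Assumption 3.1** *Each $P_t$ contains a price at which $\overline d_t=0$. Moreover, $\widehat\delta_t\le\delta$ for all $t$, where $0<\delta<1$.*

Posting that price is called *closing* the period. A plan remains a plan when some of its periods are closed. This option has an important effect on the budget. Consider the *running budget*

$$\sum_{j\le t}u_j\ge-\Delta\quad\text{for all }t, \tag{10}$$

and let $V_R$ be the best worst-case revenue of a plan when (10) replaces (2).

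**Lemma 3.2**

*(a) Replacing (2) by (10) does not change $V_A$.*

*(b) $V_R$ is the maximum of $\sum_t\phi_t(p_t,x_t)-\Delta x_0$ over plans and sequences $x_0\ge\cdots\ge x_{T-1}\ge0$.*

*(c) $(1-\delta)V_N\le V_S\le V_R\le V_A\le V_N$.*

**Proof:** (a) Constraint (10) allows fewer scenarios, so it cannot lower the value. Conversely, modify any policy so that it closes all remaining periods as soon as (10) fails. The scenarios satisfying (2) under the new policy are exactly those satisfying (10) under the old one.

(b) Dualize (10) with multipliers $\mu_t\ge0$, put $x_t=\sum_{j\ge t}\mu_j$, and use (3).

(c) Take $x=0$ in (4) for the first inequality. The next two follow from (b) and (a), and the last was noted in Section 2.2. □

In the static model, the adversary can overdraw the budget at high prices and repay it later at low prices. Against a seller who has not committed to those low prices, he cannot count on repaying. The step from $V_S$ to $V_R$ measures this effect. The step from $V_R$ to $V_A$ measures feedback alone, because under (10) every allowed history can be continued whatever the seller does.

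Our lower bounds use $K=\infty$, $\widehat\delta_t=\delta$, and *all-or-nothing* periods. Such a period either has nominal volume $q$ at a given price $v$ or is closed, so that

$$h_t(x)=q\,(v-\delta|v-x|)^+. \tag{11}$$

A sum of such functions is convex between consecutive prices, nondecreasing below the lowest and nonincreasing above the highest. It is therefore maximized at one of the prices.

**Remark:** Replace an all-or-nothing period by a linear demand that falls from $q$ to $0$ on $[v,v+\eta]$. This changes $h_t$ by at most $2q\eta$ uniformly, and hence changes $V_S$, $V_R$ and $V_A$ by at most as much. All our lower bounds therefore also hold for linear demands on price intervals, within the assumptions of [14].

### 3.2 Comparison With a Constant Reference Price

Lemma 3.2(c) gives $V_A\le V_S/(1-\delta)$. To find the exact factor for $T$ periods, we show that a large adaptive value forces the static objective to be large at one of $T$ reference prices.

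For $k,y\ge0$, let $F_t(k,y;x)$ be the maximum of $\sum_{j\ge t}\phi_j(p_j,x)-xy$ over plans for periods $t,\ldots,T-1$ with capacity $k$. This function is bounded above and continuous in $(y,x)$.

A *ladder* with $n$ steps for a function $F$ consists of points $p^{\max}\ge\xi_0\ge\xi_1\ge\cdots\ge\xi_n\ge0$ and numbers $v_1,\ldots,v_n\ge0$ such that, with $W_i=v_1+\cdots+v_i$ and $W_0=0$,

$$F(x)\ge(1-\delta)W_i\quad\text{for }0\le x\le\xi_i,\qquad i=0,\ldots,n, \tag{12}$$

$$F(\xi_i)\ge v_i+(1-\delta)W_{i-1},\qquad i=1,\ldots,n. \tag{13}$$

We call $\xi_0$ its *top*, the pairs $(\xi_i,v_i)$ its *steps*, and $W_n$ its *weight*.

**Lemma 3.3** *For all $t$ and all $k,y\ge0$, the function $F_t(k,y;\cdot)$ has a ladder with $T-t$ steps and weight at least $J_t(k,y)$.*

**Proof:** Call such a ladder *sufficient*. We first record a compactness property, for fixed $t$ and $k$. By (13), all ladders lie in a bounded set. By continuity of $F_t$, a limit of ladders for budgets tending to $y$ is a ladder for $y$. By Theorem 2.1(a), $J_t(k,\cdot)$ is lower semicontinuous. Hence a limit of sufficient ladders is sufficient.

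We use backward induction. At $t=T$, take $\xi_0=0$. For $t<T$, write $F=F_t(k,y;\cdot)$ and fix $p\in P_t(k)$. Put $q=\overline d_t(p)$, $w=\widehat\delta_tq$ and $\overline s=\min(y,w)$. For a shortfall $s\in[0,\overline s]$, define

$$F^s=F_{t+1}(k-q,\,y-s;\cdot),\qquad v^s=p(q-s).$$

We will find some $s$ and a sufficient ladder for $F^s$, and turn it into a ladder for $F$ by inserting one step of size $v^s$. The new weight is at least $v^s+J_{t+1}(k-q,y-s)$, which is at least the inner infimum in (5). Since $p$ is arbitrary and the ladders for $F$ form a compact set, this proves the lemma.

Posting $p$ in period $t$ shows that

$$F(x)\ge F^s(x)+p(q-w)+x(w-s)\quad\text{for }0\le x\le p. \tag{14}$$

In particular,

$$F\ge F^s+(1-\delta)v^s\ \text{ on }[0,p],\qquad F(p)\ge F^s(p)+v^s. \tag{15}$$

Closing period $t$ shows that $F\ge F^0$ everywhere.

Let $E^+$ be the set of $s\in[0,\overline s]$ for which $F^s$ has a sufficient ladder with top at least $p$. Define $E^-$ in the same way, with top at most $p$. Both sets are closed, and by induction they cover $[0,\overline s]$.

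*Case 1: $0\in E^+$.* Take a sufficient ladder for $F^0$ with top at least $p$. Let $j$ be the last index with $\xi_j\ge p$, and insert the step $(p,v^0)$ after index $j$. The conditions up to index $j$ hold for $F$ because $F\ge F^0$. Those for the new step follow from (15) and from (12) at index $j$. For later steps, the right-hand sides of (12) and (13) grow by $(1-\delta)v^0$, which (15) supplies.

*Case 2: some $s\in E^-$ satisfies $F^s\ge0$ on $[0,p]$.* Take a sufficient ladder for $F^s$ with top at most $p$, and raise its top to $p$. It is still a ladder for $F^s$. Insert $(p,v^s)$ as the first step. All conditions involve only points of $[0,p]$, and they follow from (15).

*Case 3: $w\in E^-$.* Take a sufficient ladder for $F^w$ with top $\xi_0\le p$. By (14), $F\ge F^w+v^w$ on $[0,\xi_0]$. We can therefore insert $(\xi_0,v^w)$ as the first step.

It remains to show that one of these cases occurs. Suppose that Case 1 fails, so that $0\in E^-$. If $E^+$ is nonempty, the two closed sets meet at some $s$, because $[0,\overline s]$ is connected. Condition (12) at index $0$ then gives $F^s\ge0$ on $[0,p]$, which is Case 2. If $E^+$ is empty, then $\overline s\in E^-$. When $\overline s=w$, this is Case 3. When $\overline s=y$, closing all later periods gives $F^y\ge0$ everywhere, which is Case 2. □

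**Theorem 3.4 (Sharp bound on the value of adaptivity)** *Under Assumption 3.1, for every capacity and budget,*

$$V_A\le(1+\delta+\cdots+\delta^{T-1})\,V_S. \tag{16}$$

*For every $T$ and $\delta$, no smaller factor is valid.*

**Proof:** Take the ladder of Lemma 3.3 for $F_0(K,\Delta;\cdot)$, a function whose maximum is $V_S$. Condition (13) gives $W_i\le V_S+\delta W_{i-1}$. Since $W_0=0$ and $W_T\ge V_A$, we obtain (16).

For sharpness, let $\Delta=0$ and $0<\epsilon\le\delta/(1+\delta)$. Let period $t$ be all-or-nothing, with price $\epsilon^t$ and nominal revenue $\delta^t$. The choice $x_t=\epsilon^t$ in Lemma 3.2(b) gives $V_A\ge V_R\ge\sum_t\delta^t$.

The static optimum is attained at some $x=\epsilon^j$. By (11), periods $t>j$ then contribute nothing, period $j$ contributes $\delta^j$, and each period $t<j$ contributes at most $\delta^t(1-\delta+\epsilon)$. Hence

$$V_S\le\delta^j+(1-\delta^j)+T\epsilon=1+T\epsilon.$$

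Let $\epsilon$ tend to zero. □

### 3.3 Comparison With a Nonincreasing Reference Price

In the instances just constructed, the whole gain comes from the running budget. We now show that feedback alone can also gain an unbounded factor as $\delta$ tends to 1, but only a logarithmic one. The upper bound rests on a martingale inequality. We write $\mathrm e$ for Euler's number.

**Lemma 3.5** *Let $X$ be a nonnegative martingale on a finite filtered space. Let $f_t:[0,\infty)\to[0,\infty)$ be continuous, $\mathcal F_t$-measurable random functions with $f_t(\theta x)\ge\theta f_t(x)$ for $0\le\theta\le1$. Suppose that $\sum_tf_t(x_t)\le B$ at every outcome and for every nonincreasing sequence $(x_t)$. Then $E\sum_tf_t(X_t)\le\mathrm eB$.*

**Proof:** Let $\mathcal F_{-1}$ be trivial and $X_{-1}=EX_0$. Let $G_t(x)$ be the maximum of $\sum_{j\ge t}f_j(x_j)$ over $x\ge x_t\ge\cdots\ge x_{T-1}\ge0$ and over all outcomes in the current atom of $\mathcal F_{t-1}$. Put $G_T=0$. Each $G_t$ is $\mathcal F_{t-1}$-measurable, continuous and nondecreasing, with values in $[0,B]$. Moreover, $G_t\ge f_t+G_{t+1}$.

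Define the averaging operator

$$(\mathcal Lg)(x)=\int_0^1g\Big(\frac x{\mathrm e\theta}\Big)\,d\theta.$$

Integrating over $\theta\ge1/\mathrm e$ only, we get $\mathcal Lf_t\ge f_t\int_{1/\mathrm e}^1\frac{d\theta}{\mathrm e\theta}=f_t/\mathrm e$. Also,

$$\mathcal LG_t(x)=G_t(0)+\int_0^\infty\min\Big(1,\frac x{\mathrm ea}\Big)\,dG_t(a),$$

which is concave in $x$. The conditional Jensen inequality now gives

$$\frac1{\mathrm e}\,Ef_t(X_t)+E\,\mathcal LG_{t+1}(X_t)\le E\,\mathcal LG_t(X_t)\le E\,\mathcal LG_t(X_{t-1}).$$

Sum over $t$ and use $\mathcal LG_0\le B$. □

Let $\rho(\delta)$ be the supremum of $V_A/V_R$ over all horizons and all instances that satisfy Assumption 3.1 and have $V_N>0$.

**Theorem 3.6 (Value of feedback under a running budget)** *For $0<\delta<1$,*

$$\max\left\{1+\frac\delta6,\ \frac19\Big\lfloor\log_2\frac1{1-\delta}\Big\rfloor\right\}\le\rho(\delta)\le\min\left\{\frac1{1-\delta},\ 9+2\ln\frac1{1-\delta}\right\}. \tag{17}$$

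*In particular, $\rho(\delta)-1$ lies between two positive absolute constants times $\ln(1/(1-\delta))$.*

**Proof:** *Upper bounds.* The first is Lemma 3.2(c). For the second, take a pricing system whose objective in (7) is nonnegative, and put $\overline x=EX_0$. Then $\Delta\overline x\le V_N$. The function $\phi_t(p_t,\cdot)$ is concave and nonnegative at $0$, so its positive part satisfies the scaling condition of Lemma 3.5. If $\Delta=0$, closing the periods with negative terms shows that the lemma applies with $B=V_R$. This gives $V_A\le\mathrm eV_R$.

Let $\Delta>0$, and set $\ell=V_R/\Delta$ and $L=\ell\,(V_N/V_R)^2$. At each outcome, call a period *low*, *middle* or *high* according as $p_t<\ell$, $\ell\le p_t\le L$ or $p_t>L$.

Let $f_t=\phi_t(p_t,\cdot)^+$ in low periods and $f_t=0$ otherwise. Truncating a nonincreasing sequence at $\ell$ does not decrease any $f_t(x_t)$. After truncation, close every period with $f_t(x_t)=0$. Lemma 3.2(b) then gives $\sum_tf_t(x_t)\le V_R+\Delta\ell=2V_R$. By Lemma 3.5, the low periods contribute at most $2\mathrm eV_R$ to (7).

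In the other periods, we split $w_t=\widehat\delta_t\overline d_t(p_t)$ as $r_t+s_t$, with $r_t,s_t\ge0$ adapted. Taking $u=-s_t$ in (3) gives

$$\phi_t(p_t,X_t)\le\phi_t(p_t,0)+p_tr_t+s_tX_t. \tag{18}$$

In high periods, put $r_t=0$. In a middle period, let $r_t$ be the largest number in $[0,w_t]$ such that

$$\sum_{j\le t:\ j\text{ middle},\ p_j\ge x}r_j\le\frac{V_R}x\quad\text{for all }x\in[\ell,L]. \tag{19}$$

These constraints resemble the nested booking limits of Ball and Queyranne [3]. We bound the three terms of (18) in turn, summing over middle and high periods.

The first terms sum to at most $V_S\le V_R$. For the second terms, (19) gives

$$\sum_tp_tr_t\le\ell\cdot\frac{V_R}\ell+\int_\ell^L\frac{V_R}x\,dx=V_R\Big(1+2\ln\frac{V_N}{V_R}\Big).$$

For the third terms, we claim that the $s_t$ of the middle periods sum to at most $\Delta$. Whenever such an $s_t$ is positive, (19) is tight at some point $x\le p_t$, and it stays tight there at later times. Choose one such point for each of these periods, and let $x$ be the smallest. Then

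$$\sum_{t\text{ middle}}s_t=\sum_{t\text{ middle},\ p_t\ge x}w_t-\frac{V_R}x.$$

Close all periods outside the last sum and use $x$ in (4). Since $\phi_t(p_t,x)\ge xw_t$ when $p_t\ge x$, that sum is at most $\Delta+V_S/x$. The claim follows.

The $s_t$ of the high periods sum to at most $V_N/L$. By the martingale property,

$$E\sum_ts_tX_t=E\Big[X_{T-1}\sum_ts_t\Big]\le\Big(\Delta+\frac{V_N}L\Big)\overline x\le\Delta\overline x+V_R.$$

The objective in (7) is therefore at most $(2\mathrm e+3+2\ln(V_N/V_R))V_R$. We conclude from $2\mathrm e+3<9$ and Lemma 3.2(c).

*Lower bounds.* The first is proved in Section 3.5. For the second, let $n=\lfloor\log_2(1/(1-\delta))\rfloor$. We may assume $n\ge1$, so that $\delta\ge1/2$. Use $n+1$ all-or-nothing periods. Period $t<n$ has price $2^{-t}$ and volume $2^t$. Period $n$ has price $2$ and volume $2^n$. Put $\Delta=\delta2^n$ and $c=(1-\delta)2^{n+1}\le2$. Then $h_n(x)\le c+\Delta x$, with equality on $[0,2]$.

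The Lipschitz constants of $h_0,\ldots,h_{n-1}$ sum to less than $\Delta$. For a nonincreasing sequence, the objective in Lemma 3.2(b) is thus at most

$$\sum_{t<n}h_t(x_t)+c-\Delta(x_0-x_n)\le\sum_{t<n}h_t(x_0)+2.$$

The last sum is largest at some $x_0=2^{-j}$. There its terms equal $1-\delta+\delta2^{t-j}$ for $t\le j$, and are at most $1-\delta$ for $t>j$. Hence $V_R\le n(1-\delta)+4\le9/2$.

Now start a martingale at $X_0=1$. For $t<n-1$, let it move from $2^{-t}$ to either $2^{-t-1}$ or the absorbing value $2$. Put $X_n=X_{n-1}$. By Markov's inequality, $X_t=2^{-t}$ with probability at least $1/2$ for each $t<n$. Since $Eh_n(X_n)=c+\Delta$, formula (9) gives $V_A\ge n/2$. □

### 3.4 Impact of Small Uncertainty

We next fix the demand functions and $K$, and replace $\widehat\delta_t$ and $\Delta$ by $\epsilon\widehat\delta_t$ and $\epsilon\Delta$. Define

$$\Lambda(\mathbf p,\mathbf x)=\Delta x_0+\sum_t\widehat\delta_t\,\overline d_t(p_t)\,|p_t-x_t|.$$

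**Theorem 3.7 (First-order value)** *Suppose that Assumption 3.1 holds and that the nominal problem has a unique optimal plan $\overline{\mathbf p}$. Let $\Lambda^*$ be the minimum of $\Lambda(\overline{\mathbf p},\mathbf x)$ over $x_0\ge\cdots\ge x_{T-1}\ge0$. As $\epsilon\to0$, both $V_A$ and $V_R$ equal $V_N-\epsilon\Lambda^*+o(\epsilon)$. If $\overline p_0\le\cdots\le\overline p_{T-1}$, so does $V_S$.*

**Proof:** The plan $\overline{\mathbf p}$ gives $V_A\ge V_R\ge V_N-\epsilon\Lambda^*$. For the converse, take a pricing system within $\epsilon^2$ of the supremum in (7). Its objective is its expected nominal revenue minus $\epsilon E\Lambda(\mathbf p,X)$. That revenue must tend to $V_N$, so $\mathbf p\to\overline{\mathbf p}$ in probability, by compactness and uniqueness.

The process $Y_t=\min(X_t,p^{\max})$ is a bounded supermartingale, and $\Lambda(\mathbf p,X)\ge\Lambda(\mathbf p,Y)$. Uniform continuity and Jensen's inequality give

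$$E\Lambda(\mathbf p,X)\ge\Lambda(\overline{\mathbf p},EY)-o(1)\ge\Lambda^*-o(1),$$

because $EY_t$ is nonincreasing. This proves the first claim.

If $\overline p_t$ is nondecreasing and $x_t$ is nonincreasing, the number $\max_t\min(\overline p_t,x_t)$ is at most $x_0$ and lies between $\overline p_t$ and $x_t$ for every $t$. A constant sequence therefore attains $\Lambda^*$. □

**Remark:** To first order, a single reference price is thus adequate for markups. For markdowns it should in general be replaced by a nonincreasing fit to the nominal prices.

### 3.5 Example

Take three all-or-nothing periods and $\Delta=\delta$. Period 0 has price 1 and volume 1. Period 1 is a promotion, with a small price $\epsilon$ and volume $\delta/\epsilon$. Period 2 has price 2 and volume 1. The promotion earns about $\delta$, but it lets the adversary refill the budget at almost no cost.

For a nonincreasing sequence, the objective in Lemma 3.2(b) is at most

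$$h_0(x_0)+h_1(x_1)+2(1-\delta)-\delta(x_0-x_2).$$

If $h_1(x_1)=0$, this is at most $3-2\delta$. Otherwise $\delta x_2\le\delta x_1\le2\epsilon$, while $h_0(x_0)-\delta x_0\le1-\delta$ and $h_1\le\delta$. In both cases we obtain $V_R\le3-2\delta+2\epsilon$.

The martingale with $X_0=1$ and $X_1=X_2\in\{\epsilon,2\}$ takes the value $\epsilon$ with probability at least $1/2$. It gives $V_A\ge3-\frac32\delta$. Letting $\epsilon\to0$ proves $\rho(\delta)\ge1+\delta/6$.

A simple policy achieves this revenue up to $O(\epsilon)$: open periods 0 and 2, and run the promotion exactly when $u_0>-\delta/2$. If the promotion is canceled, then $u_2\ge-\delta-u_0$, and the revenue is at least $3-2\delta-u_0$. If it is run, the revenue is at least $3-\delta+u_0-O(\epsilon)$.

## 4 Multi-Product, Multi-Resource Pricing

Consider $n$ products and $m$ resources, with allocation matrix $\mathbf F$. The price vector $\mathbf p_t$ lies in a compact subset of $[0,\infty)^n$, and the nominal demands $\overline d_{tj}(\mathbf p_t)$ are continuous and nonnegative. Plans satisfy $\sum_t\mathbf F\,\overline{\mathbf d}_t(\mathbf p_t)\le\mathbf K$, and we assume that one exists. We use the two-sided uncertainty set of [14, Equation (126)]:

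$$|u_{tj}|\le\widehat\delta_{tj}\,\overline d_{tj}(\mathbf p_t),\qquad\Big|\sum_t\mathbf F\mathbf u_t\Big|\le\boldsymbol\Delta.$$

Policies and $V_A$ are defined as in Section 2.2.

**Theorem 4.1 (Martingale formulation for networks)** *The value $V_A$ is the supremum of*

$$E\left[\sum_{t,j}\overline d_{tj}(\mathbf p_t)\Big(p_{tj}-\widehat\delta_{tj}\,\big|p_{tj}-(\mathbf F'\mathbf X_t)_j\big|\Big)-\boldsymbol\Delta'|\mathbf X_{T-1}|\right] \tag{20}$$

*over adapted plans and $\mathbb R^m$-valued martingales on finite filtered spaces.*

**Proof:** Use the state $\mathbf y=\sum_{j<t}\mathbf F\mathbf u_j$. The terminal value is $0$ if $|\mathbf y|\le\boldsymbol\Delta$ and $+\infty$ otherwise. It equals $\sup_{\mathbf x\in\mathbb R^m}[H_T(\mathbf x)-\mathbf x'\mathbf y]$ for the concave function $H_T(\mathbf x)=-\boldsymbol\Delta'|\mathbf x|$.

The minimum of $\mathbf p'\overline{\mathbf d}_t(\mathbf p)+(\mathbf p-\mathbf F'\mathbf x)'\mathbf u$ over the box of deviations is the period-$t$ term of (20). This identity replaces (3). The box is compact and convex, so the proof of Theorem 2.1(a) applies with envelopes taken over $\mathbb R^m$. At $\mathbf y=\mathbf 0$ it gives $V_A=\sup_{\mathbf x}H_0(\mathbf K,\mathbf x)$. The argument for Theorem 2.1(b), with terminal payoff $H_T(\mathbf X_{T-1})$, then gives (20). □

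**Remarks:**

1. A constant martingale recovers Problem (127) of [14]. If all $\widehat\delta_{tj}\le\delta<1$, the choice $\mathbf x=\mathbf 0$ shows that adaptivity gains at most the factor $1/(1-\delta)$ over that problem.

2. For $n=m=1$, Theorem 3.4 also holds with the two-sided budget. Lemma 3.3 uses only nonpositive deviations of total size at most $\Delta$, and the lower semicontinuity it needs follows from the proof above. Sharpness persists because the upper bound on the deviations leaves $V_S$ unchanged and cannot decrease $V_A$.

## 5 Conclusions

Under multiplicative uncertainty, the form of the reference price reflects how the seller commits. It is constant for fixed prices under a terminal budget, nonincreasing for fixed prices under a running budget, and a martingale for adaptive prices. For one product whose periods can be closed, we found the exact worst-case loss from a constant reference price and the order of the loss from a nonincreasing one. The constants in Theorem 3.6 are not optimized, and the exact value of $\rho(\delta)$ remains open. It is also open whether a similar duality holds when capacity limits realized sales.
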